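\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\TGAN}{\textsc{Tail-GAN}}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1.}}

\title{\textbf{Learning the Whole Tail from One Risk Level:\\ VaR and ES of Quadratically Related Trading Strategies}}
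\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail-sensitive scenario generators are trained to match the Value-at-Risk (VaR) and Expected Shortfall (ES) of benchmark trading strategies at one level $\alpha$. We determine what this identifies when the match holds for all linear combinations of the benchmarks. Suppose that some of the trading gains satisfy a quadratic identity and that no nontrivial combination of them vanishes with probability $1-2\alpha$ or more. Trading one signal on two assets creates such an identity. Then VaR and ES at level $\alpha$ determine every quantile below $\alpha$ of every benchmark, with no model for the tails. If the benchmarks also span the deterministic strategies and have locally bounded gains, and prices are nonnegative with a density, a generator matches the two risk measures if and only if its law equals the true law on the set of scenarios where some combination breaches its VaR. The proof treats VaR and ES as Cauchy data for a wave or ultrahyperbolic equation. We also prove consistency under approximate matching and, for two strategies that trade on disjoint events, a dimension-free bound using finitely many benchmarks. Identification of the tail can fail with deterministic strategies only, with a cubic identity, or with either risk measure alone.
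\end{abstract}

\tableofcontents

\section{Learning tail risk from benchmark strategies}

A scenario generator used in risk management is judged by the losses it assigns to trading strategies. Cont, Cucuringu, Xu and Zhang \cite{CCXZ} turned this criterion into a training method, \TGAN. They fix a level such as $\alpha=5\%$ and a list of benchmark strategies. Using the joint elicitability of Value-at-Risk (VaR) and Expected Shortfall (ES) \cite{FZ}, they train the generator to reproduce these two numbers for each benchmark.

Their justification is that the law of the price path is determined by the quantiles of \emph{all} strategies at \emph{all} levels. The algorithm, however, uses few strategies and usually one level. This difference matters. For a single profit and loss (PnL), VaR and ES give only the threshold and the mean of the tail, and leave its shape open. A generator could be exact at $5\%$ and badly wrong at $0.1\%$, and its extreme scenarios could be unlike the true ones.

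The experiments in \cite{CCXZ} suggest that dynamic benchmarks are essential, and that a generator trained at $5\%$ remains accurate at $1\%$. We ask whether matching VaR and ES at one level can \emph{force} a generator to have the correct tail scenarios, and which strategies are needed for this.

\subsection{Contributions}

We show that it can, provided that the match is imposed on linear combinations of the benchmarks. The reason is an algebraic feature of trading on a signal. If a signal $h$ sets the position in two trades with gains $X$ and $X'$, the four PnLs $X,X',hX,hX'$ satisfy
\[
(hX)\,X'-(hX')\,X=0
\]
in every scenario, real or generated. A quadratic identity of this kind makes the expected loss beyond a threshold solve a second-order equation in the portfolio weights. The pair $(\VaR_\alpha,\ES_\alpha)$ prescribes the solution and its gradient on a hypersurface, which is the data such an equation requires.

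\paragraph{Identification.} Given a quadratic identity among gains that are nonzero often enough (Definition \ref{def:quad}), VaR and ES at level $\alpha$ determine all quantiles below $\alpha$ (Theorem \ref{thm:tail}). The PnLs need only be integrable; the laws may be heavy-tailed, singular or discrete. Suppose in addition that the benchmarks span the deterministic strategies and have locally bounded gains, and that the true law of the nonnegative prices has a density. Then we describe all perfectly matched generators: they are those that equal the true law on the set of scenarios where some VaR is breached (Theorem \ref{thm:scen}).

\paragraph{Approximate matching.} For such a space of benchmarks, convergence of VaR and ES at level $\alpha$ on a dense set of combinations implies convergence of ES at every deeper level (Theorem \ref{thm:cons}). For two auxiliary strategies that trade on disjoint events, we give an error bound that uses finitely many combinations. It involves neither the number of assets nor the horizon (Theorem \ref{thm:finite}).

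\paragraph{Role of the assumptions.} With deterministic strategies alone, matching at finitely many levels can leave deeper ES wrong by an arbitrary factor (Proposition \ref{prop:static}). One additional linear trend-following rule removes this defect. Theorem \ref{thm:tail} also fails if either risk measure is dropped, or if the identity is cubic (Proposition \ref{prop:sharp}).

\subsection{Related literature}

Asadi and Li \cite{AL} extend \TGAN\ to conditional scenarios and adversarially chosen strategies. Gupta and Deo \cite{GD} characterize, under regular variation, what a generator must preserve to be asymptotically correct in the tail. Our identification is exact at every level below $\alpha$ and does not assume regular variation.

The theorem of Cram\'er and Wold \cite{CW} uses the whole law of each projection. Zonoid trimmed regions, whose support functions are given by ES, determine a law when a continuum of levels is known \cite{KM}. Gr\"ochenig and Jaming \cite{GJ} show that a measure on a quadric is determined by its projections onto two generic hyperplanes; they too use entire projected laws.

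Uniqueness from a single level is known in other settings. Marinacci \cite{Mar} identifies an atomless probability from the events of one given probability. Liebrich \cite{Lie} and Liebrich and Wang \cite{LW} identify the reference measure of a law-invariant functional such as VaR or ES. These results evaluate the functional on very large domains, such as all events or all bounded payoffs, whereas we use a finite-dimensional space of trading gains. Dann, Herscovici and Myroshnychenko \cite{DHM} show that one quantile of each projection, other than the median, identifies a uniform law on a convex polytope among such laws. Our competing law is unrestricted apart from integrability.

Several of our tools are classical. The link between integral transforms and ultrahyperbolic equations goes back to John \cite{John}, and we take the propagation theorem from H\"ormander \cite{Hor}. To pass from tails of projections to the law of scenarios we use Strichartz's proof of the Radon support theorem \cite{Str} and the projective compactification of Boman and Lindskog \cite{BL}. The new step is the passage from one level to all deeper levels.

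\subsection{Outline}

Section \ref{sec:setup} introduces quadratic systems of trading gains. Section \ref{sec:ident} states the identification results, Section \ref{sec:approx} treats approximate matching, and Section \ref{sec:sharp} gives counterexamples. The main proofs are in Appendix \ref{app}.

\section{Tail risk measures and quadratic identities}\label{sec:setup}

\subsection{Strategies and tail risk measures}

Consider $M$ assets, $T\ge2$ periods and fixed initial prices $\p_0\in(0,\infty)^M$. A scenario is a path $\p=(\p_1,\dots,\p_T)\in\Omega=\R_+^d$, where $d=MT$. A strategy holds a position $\varphi_t(\p_1,\dots,\p_t)\in\R^M$ at time $t$ and has PnL $\sum_{t=0}^{T-1}\varphi_t\cdot(\p_{t+1}-\p_t)$. It is \emph{deterministic} if its positions depend on time only. The PnLs of deterministic strategies, which include buy-and-hold portfolios, form the space
\[
V_0=\{a\cdot(\p-\bar\p):a\in\R^d\},\qquad \bar\p=(\p_0,\dots,\p_0).
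\]

We write $\PP$ for the true law and $\QQ$ for the law of a generator, and fix $\alpha\in(0,1/2)$. With the sign convention of \cite{CCXZ}, an integrable PnL $Y$ has
\[
\VaR_\alpha(Y,\PP)=\inf\{v:\PP(Y\le v)\ge\alpha\},\qquad
\ES_\alpha(Y,\PP)=\frac1\alpha\int_0^\alpha\VaR_\beta(Y,\PP)\dd\beta .
\]
We say that $\QQ$ \emph{matches $\PP$ on $Y$} if both numbers are the same under $\PP$ and $\QQ$. This property is unchanged when a constant is added to $Y$. By Rockafellar and Uryasev \cite{RU},
\begin{equation}\label{eq:RU}
\E_\PP(v-Y)^+\ \ge\ \alpha\big(v-\ES_\alpha(Y,\PP)\big)\qquad\text{for all }v\in\R,
\end{equation}
with equality if and only if $v$ is an $\alpha$-quantile, that is, $\PP(Y<v)\le\alpha\le\PP(Y\le v)$. In particular $\ES_\alpha$ is concave in $Y$.

\subsection{Quadratic systems}

\begin{definition}\label{def:quad}
A vector $\xi=(\xi_1,\dots,\xi_n)$ of measurable functions is a \emph{quadratic system} for $(\PP,\alpha)$ if
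\begin{enumerate}
\item[(1)] $q(\xi)=0$ in every scenario, for some nondegenerate real quadratic form $q$ on $\R^n$;
\item[(2)] $\PP(w\cdot\xi\ne0)>2\alpha$ for every nonzero $w\in\R^n$.
\end{enumerate}
\end{definition}

In the following examples $\PP$ has a density on $\Omega$, and $X,X'$ are linearly independent PnLs of deterministic strategies that hold no position before time $t$.

\begin{example}[Any signal, traded twice]\label{ex:signal}
Let $h$ be any Borel function of $(\p_1,\dots,\p_t)$ with $\PP(h=c)<1-2\alpha$ for every $c$. Take $\xi=(hX,X',hX',X)$ and $q=\xi_1\xi_2-\xi_3\xi_4$. A nontrivial combination has the form $(a+bh)X+(a'+b'h)X'$, and its two coefficients vanish together for at most one value of $h$. Since $(X,X')$ has a conditional density given the past, (2) holds.
\end{example}

\begin{example}[One switching rule]\label{ex:switch}
Let $A$ be an event known at time $t$ with $2\alpha<\PP(A)<1-2\alpha$. Take $\xi=(\mathbf 1_AX,\ X-\mathbf 1_AX)$ and $q=\xi_1\xi_2$. Only the strategy $\mathbf 1_AX$ has to be added to $V_0$.
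\end{example}

\begin{example}[One linear trend-following or mean-reversion rule]\label{ex:linear}
Let each $\varphi_t$ be affine in past prices, and not all of them constant. The PnL $\Pi$ is then a polynomial of degree exactly two, as one sees by writing it in the price increments. Let $\Pi^{\rm h}$ be its homogenization. The identity $1\cdot\Pi-\Pi^{\rm h}(1,\p)=0$ is a nontrivial quadratic relation among $1$, $\Pi$ and the coordinates of $\p$, which are linearly independent. Diagonalizing it gives $\sum_i\pm\xi_i^2=0$ with linearly independent polynomials $\xi_i\in V_0+\R\Pi+\R$. A nonzero polynomial is almost surely nonzero, so (2) holds for every $\alpha<1/2$.
\end{example}

\subsection{VaR and ES as Cauchy data}

Let $Y$ and $\xi$ be integrable and set $U_\PP(v,z)=\E_\PP(v-Y-z\cdot\xi)^+$ for $(v,z)\in\R\times\R^n$. In a fixed scenario, the integrand has distributional Hessian $\xi\xi^\top\delta(v-Y-z\cdot\xi)$ in $z$. By Fubini's theorem, $q(\xi)=0$ therefore implies
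\begin{equation}\label{eq:wave}
\Box U_\PP=0,\qquad \Box:=q(\partial_{z_1},\dots,\partial_{z_n}),
\end{equation}
in the sense of distributions, \emph{whatever the law $\PP$}. This is the wave equation in Example \ref{ex:switch} and John's ultrahyperbolic equation in Example \ref{ex:signal}. By \eqref{eq:RU}, ES gives a lower bound for $U_\PP$, and VaR gives points where $U_\PP$ touches this bound.

In the simplest case the tail can be recovered explicitly. Let $\xi=(F,G)$ with $FG=0$, and suppose that $e(a,b)=\ES_\alpha(Y+aF+bG,\PP)$ is differentiable. Fix $v$. Suppose that for each $a\in[0,a^*]$ there is a weight $b(a)$ with $\VaR_\alpha(Y+aF+b(a)G,\PP)=v$, and that $b(a^*)=0$. Since $FG=0$, we can write $U_\PP(v,a,b)=A_1(a)+A_2(b)$ with $A_1,A_2$ convex. By \eqref{eq:RU}, $-\alpha\,\partial_ae(a,b(a))$ is a subgradient of $A_1$ at $a$. Integrating gives a d'Alembert formula:
\begin{equation}\label{eq:dal}
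\E_\PP(v-Y)^+=\alpha\Big(v-e(a^*,0)+\int_0^{a^*}\partial_ae\big(a,b(a)\big)\dd a\Big).
\end{equation}
The threshold $v$ may lie far out in the tail of $Y$, while the right side uses level $\alpha$ only.

\section{Identifying tail scenarios}\label{sec:ident}

\subsection{From one level to all deeper levels}

The first theorem holds on any measurable space. In particular $Y$ may include options, transaction costs or trading in continuous time.

\begin{theorem}[One level determines the tail]\label{thm:tail}
Let $\xi$ be a quadratic system for $(\PP,\alpha)$, and let $Y$ and $\xi$ be integrable under $\PP$ and $\QQ$. If $\QQ$ matches $\PP$ on $Y+z\cdot\xi$ for every $z\in\R^n$, then
\[
\VaR_\beta(Y,\QQ)=\VaR_\beta(Y,\PP)\quad\text{and}\quad\ES_\beta(Y,\QQ)=\ES_\beta(Y,\PP)\qquad\text{for all }\beta\in(0,\alpha].
\]
\end{theorem}

The proof is given in Appendix \ref{app:tail}. It cuts $U_\PP-U_\QQ$ along the VaR surface and shows that the part below the surface still solves \eqref{eq:wave}, even if the surface is discontinuous or the laws have atoms. The support of a nonzero solution must contain a whole line of portfolio weights. But far enough along any line, in one of its two directions, the PnL falls below $v$ with probability greater than $\alpha$. The line must therefore leave the region below the surface.

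\subsection{The set of perfectly matched generators}

\begin{assumption}[Benchmark space]\label{ass:V}
$V\supset V_0$ is a finite-dimensional linear space of $\PP$-integrable Borel functions on $\Omega$, each bounded on bounded sets. The space $V+\R$ contains the components of a quadratic system for $(\PP,\alpha)$.
\end{assumption}

Thus $V$ may be spanned by the deterministic strategies, the one or two strategies of an example above, and further benchmarks chosen by the user. Let $\mathcal P_V$ be the set of laws on $\Omega$ under which all elements of $V$ are integrable. Define the \emph{breach set}
\[
\mathcal B=\{\p\in\Omega:\ Y(\p)<\VaR_\alpha(Y,\PP)\text{ for some }Y\in V\}.
\]

\begin{theorem}[Identification of tail scenarios]\label{thm:scen}
Under Assumption \ref{ass:V}, consider the following statements about $\QQ\in\mathcal P_V$.
\begin{enumerate}
\item[(i)] $\QQ$ matches $\PP$ on every $Y\in V$.
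\item[(ii)] $\VaR_\beta(Y,\QQ)=\VaR_\beta(Y,\PP)$ for all $Y\in V$ and $\beta\in(0,\alpha]$.
\item[(iii)] $\QQ(A)=\PP(A)$ for every Borel set $A\subset\mathcal B$.
\end{enumerate}
Then (i) and (ii) are equivalent and imply (iii). If $\PP$ has a density, all three are equivalent.
\end{theorem}

The proof is given in Appendix \ref{app:scen}. When $\PP$ has a density, the training criterion thus fixes the joint law of the whole path on $\mathcal B$, and leaves the remaining mass free to move outside $\mathcal B$. In high dimension, very little mass may remain.

\begin{corollary}\label{cor:TV}
Suppose that Assumption \ref{ass:V} and (i) hold, and that $\PP$ has mean $\mu$ and invertible covariance $\Sigma$. Then
\[
\sup_A|\PP(A)-\QQ(A)|\le\PP\Big(\|\Sigma^{-1/2}(\p-\mu)\|^2\le\frac{1-\alpha}{\alpha}\Big).
\]
If $\Sigma^{-1/2}(\p-\mu)$ has a density bounded by $C^d$, this is at most $\big(2\pi eC^2(1-\alpha)/(\alpha d)\big)^{d/2}$.
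\end{corollary}

\begin{proof}
By (iii), the left side is at most $\PP(\Omega\setminus\mathcal B)$. Let $r^2=(1-\alpha)/\alpha$. Cantelli's inequality gives $\VaR_\alpha(a\cdot(\p-\mu),\PP)\ge-r\|\Sigma^{1/2}a\|$. Taking $a=-\Sigma^{-1}(\p'-\mu)$ shows that $\p'\in\mathcal B$ whenever $\|\Sigma^{-1/2}(\p'-\mu)\|>r$. Finally, a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$.
\end{proof}

For five assets, $100$ periods and $\alpha=5\%$, as in \cite{CCXZ}, and with $C=1$, the bound is below $10^{-46}$.

\begin{remark}[Training to zero error on a sample]
Let $\PP$ be the empirical law of $N>1/\alpha$ distinct paths, each a vertex of their convex hull, and suppose that Assumption \ref{ass:V} holds for this law. Each path is the unique worst case of some deterministic strategy, so it lies in $\mathcal B$. Hence (i) forces $\QQ=\PP$: a generator matched perfectly on $V$ reduces to historical simulation.
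\end{remark}

\section{Approximate matching}\label{sec:approx}

\subsection{Consistency}

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumption \ref{ass:V}, let $\QQ_k\in\mathcal P_V$ satisfy
\[
(\VaR_\alpha,\ES_\alpha)(Y,\QQ_k)\longrightarrow(\VaR_\alpha,\ES_\alpha)(Y,\PP)
\]
for every $Y$ in a dense subset of $V$. Then $\ES_\beta(Y,\QQ_k)\to\ES_\beta(Y,\PP)$ for all $Y\in V$ and $\beta\in(0,\alpha]$. If the elements of $V$ are continuous, then also $\int f\dd\QQ_k\to\int f\dd\PP$ for every bounded continuous $f$ that vanishes outside $\mathcal B$.
\end{theorem}

The proof is given in Appendix \ref{app:cons}. No tightness or uniform integrability is assumed.

This suggests drawing random combinations of the benchmarks during training. Let $\lambda$ be a probability on $V$ with full support, and let $S$ be a score that is strictly consistent for $(\VaR_\alpha,\ES_\alpha)$ on the $\PP$-laws of the elements of $V$; see \cite{FZ}. With an exact discriminator, the excess population loss is
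\[
\mathcal L(\QQ)=\int_V\E_\PP\Big[S\big((\VaR_\alpha,\ES_\alpha)(Y,\QQ),Y\big)-S\big((\VaR_\alpha,\ES_\alpha)(Y,\PP),Y\big)\Big]\lambda(\mathrm dY)\ \ge0 .
\]

\begin{corollary}
Suppose that Assumption \ref{ass:V} holds and $\PP$ has a density. For $S$ and $\lambda$ as above, the minimizers of $\mathcal L$ over $\mathcal P_V$ are exactly the laws that equal $\PP$ on $\mathcal B$.
\end{corollary}

\begin{proof}
If $\mathcal L(\QQ)=0$, then $\QQ$ matches $\PP$ on a set of full $\lambda$-measure, which is dense. Theorem \ref{thm:cons}, applied to a constant sequence, gives equality of $\ES_\beta$ for all $\beta\le\alpha$. Left-continuity of quantiles gives (ii), and hence (iii). The converse is the implication (iii)$\Rightarrow$(i).
\end{proof}

\subsection{Finitely many benchmarks}

For strategies that trade on disjoint events, a discrete version of \eqref{eq:dal} gives an explicit bound.

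\begin{theorem}[Dimension-free bound]\label{thm:finite}
Let $Y,F,G$ be integrable under $\PP$ and $\QQ$, with $FG=0$ and with $\E|F|,\E|G|\le\sigma$ under both laws. Fix $\beta\in(0,\alpha]$ and put $v_0=\ES_\beta(Y,\PP)$. Let $R>0$ satisfy
\begin{equation}\label{eq:R}
\PP(F\ne0,\ Y+RF<v_0)>\alpha,\qquad\PP(G\ne0,\ Y+RG<v_0)>\alpha .
\end{equation}
Let $m\ge1$ be an integer. Suppose that $\VaR_\alpha$ and $\ES_\alpha$ each differ by at most $\varepsilon$ between $\PP$ and $\QQ$ for the PnLs
\[
Y+\frac{iR}{m}F+\frac{jR}{m^2}G,\qquad0\le i\le m,\quad0\le j\le m^2 .
\]
Then, for every $\gamma\in[\beta,\alpha]$,
\[
\big|\ES_\gamma(Y,\QQ)-\ES_\gamma(Y,\PP)\big|\le\varepsilon+\frac1\gamma\Big(2m\varepsilon+\frac{8\sigma R}{m}\Big).
\]
\end{theorem}

The proof is given in Appendix \ref{app:finite}. Condition \eqref{eq:R} holds for large $R$ if $F$ and $G$ each lose money with probability greater than $\alpha$. For $\varepsilon\le\sigma R$, choosing $m$ of order $\sqrt{\sigma R/\varepsilon}$ gives an error of order $\sqrt{\sigma R\varepsilon}/\gamma$. We do not claim that this rate is optimal.

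\section{Role of the assumptions}\label{sec:sharp}

\begin{proposition}[Deterministic strategies do not suffice]\label{prop:static}
Fix levels $\alpha_1,\dots,\alpha_m\in(0,1/2)$ and $K>1$. Let $\PP$ be uniform on a sufficiently small ball centered at $\bar\p$. There are compactly supported laws $\QQ,\QQ'$ on $\Omega$ that match $\PP$ on all of $V_0$ at all these levels, such that
\begin{enumerate}
\item[(1)] $\ES_\beta(Y,\QQ)\le K\,\ES_\beta(Y,\PP)<0$ for every nonzero $Y\in V_0$ and all sufficiently small $\beta$;
\item[(2)] $\QQ'$ and $\PP$ are mutually singular.
\end{enumerate}
\end{proposition}

For the same $\PP$, adding the single strategy of Example \ref{ex:linear} makes Theorem \ref{thm:scen} applicable.

\begin{proposition}[Both risk measures and degree two are needed]\label{prop:sharp}
Theorem \ref{thm:tail} becomes false if only VaR is matched, or if only ES is matched. For $\alpha<1/3$, it also becomes false if $q$ is replaced by a cubic form in Definition \ref{def:quad}.
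\end{proposition}

Both propositions are proved in Appendix \ref{app:sharp}.

\section{Conclusion}

The two design choices of \TGAN, dynamic benchmarks and the joint use of VaR and ES, work together. Trading on a signal produces a second-order equation, and the two risk measures supply its Cauchy data. Under Assumption \ref{ass:V}, one risk level then identifies all deeper levels and the law of the scenarios that breach a VaR.

These results concern the training criterion. They require combinations of benchmarks, so they do not apply as they stand to the fixed list of strategies in the experiments of \cite{CCXZ}. They also do not show that gradient training reaches a minimizer. Convergence rates for general quadratic systems remain open.

\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:tail}}\label{app:tail}

\begin{lemma}\label{lem:line}
Let $q$ be a nondegenerate real quadratic form on $\R^n$. If a nonzero distribution $g$ solves $q(\partial)g=0$ on $\R^n$, its support contains a line.
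\end{lemma}

\begin{proof}
We use two results on the analytic wave front set $WF_A(g)$, whose base points lie in $\operatorname{supp}g$.
\begin{itemize}
\item If a real-valued analytic function $f$ attains its maximum over $\operatorname{supp}g$ at $z_0$ and $\nabla f(z_0)\ne0$, then $(z_0,\nabla f(z_0))\in WF_A(g)$ \cite[Theorem 8.5.6]{Hor}.
\item Since $q$ is real and $\nabla q(\eta)\ne0$ for $\eta\ne0$, the operator is of real principal type. For a solution on $\R^n$, $(z_0,\eta)\in WF_A(g)$ then implies $(z_0+t\nabla q(\eta),\eta)\in WF_A(g)$ for all $t\in\R$ \cite[Theorem 8.6.13]{Hor}.
\end{itemize}
If the support is $\R^n$, there is nothing to prove. Otherwise choose $z_1$ outside it, apply the first result to $f(z)=-\|z-z_1\|^2$, and then apply the second.
\end{proof}

We also use standard facts about a vector field $W$ of locally bounded variation on $\R^{1+n}$, such as the gradient of a convex function. Here $\mathcal H^n$ denotes Hausdorff measure.
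\begin{itemize}
\item[(B1)] The set of points where $W$ has no approximate limit is countably $\mathcal H^n$-rectifiable, and $\mathcal H^n$-almost all its points are jump points. On the jump set, $DW=(W^+-W^-)\otimes\nu\,\mathcal H^n$, where $W^+\ne W^-$ and $\nu$ is the unit normal \cite[Theorem 3.78]{AFP}.
\item[(B2)] The rest of $DW$ vanishes on sets that are $\sigma$-finite for $\mathcal H^n$, and on the set where $W$ has approximate limit $0$ \cite[Proposition 3.92]{AFP}.
\item[(B3)] Two countably $\mathcal H^n$-rectifiable sets have the same normal, up to sign, at $\mathcal H^n$-almost every common point \cite[Section 2.11]{AFP}.
\end{itemize}

In the next lemma $U_2$ need not come from a probability measure. This is used in Appendix \ref{app:cons}.

\begin{lemma}\label{lem:cauchy}
Let $\xi$ be a quadratic system for $(\PP,\alpha)$, with $Y$ and $\xi$ integrable under $\PP$. Put $U_1=U_\PP$ and $L(v,z)=\alpha\big(v-\ES_\alpha(Y+z\cdot\xi,\PP)\big)$. Let $U_2$ be a finite convex function on $\R^{1+n}$ with $\Box U_2=0$ and $U_2\ge L$. Suppose that for each $z$ there is $v^*(z)$ such that $U_1=U_2=L$ at $(v^*(z),z)$. Then $U_1(v,z)=U_2(v,z)$ whenever $v\le v^*(z)$.
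\end{lemma}

\begin{proof}
\step1 \emph{Cutting along the contact set.} The function $L$ is convex, and $Z=\{U_1=U_2=L\}$ is closed. Its fiber $Z_z$ is the set of common minimizers of the convex functions $v\mapsto U_i(v,z)-\alpha v$. It is thus a nonempty closed interval of $\alpha$-quantiles of $Y+z\cdot\xi$ under $\PP$. By Markov's inequality these fibers are bounded, locally uniformly in $z$. Since $Z$ is closed, it follows that
\[
Z^-=\{(v,z):v<\min Z_z\},\qquad Z^+=\{(v,z):v>\max Z_z\}
\]
are open. Define
\[
\widehat U_i(v,z)=\min_{w\le v}\{U_i(w,z)+\alpha(v-w)\},\qquad g=\widehat U_1-\widehat U_2 .
\]
Each $\widehat U_i$ is convex and satisfies $L\le\widehat U_i\le U_i$. It equals $U_i$ on $Z^-\cup Z$ and $L$ on $Z\cup Z^+$. Hence $g=U_1-U_2$ on $Z^-$, and $g=0$ elsewhere. Moreover $\nabla g$ has locally bounded variation, so $\Box g$ is a Radon measure. It vanishes on $Z^-$ and on $Z^+$. We show that it also vanishes on $Z$.

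\step2 \emph{Regular contact points.} Let $S_i$ be the set where $\nabla U_i$ has no approximate limit, and let $x\in Z\setminus(S_1\cup S_2)$. The rescalings $y\mapsto(U_i(x+ry)-U_i(x))/r$ are locally uniformly Lipschitz, and their gradients converge in $L^1_{\rm loc}$ to a constant as $r\to0$. So $U_i$ is differentiable at $x$. Since $L\le\widehat U_i\le U_i$ with equality at $x$, the subdifferentials satisfy
\[
\emptyset\ne\partial L(x)\subset\partial\widehat U_i(x)\subset\partial U_i(x)=\{\nabla U_i(x)\}.
\]
Thus $\widehat U_1$ and $\widehat U_2$ are differentiable at $x$ with the same gradient. The gradient of a convex function is continuous on the set where it exists, so $\nabla g$ has approximate limit $0$ at $x$. By (B2), $\Box g$ vanishes on $Z\setminus(S_1\cup S_2)$.

\step3 \emph{Singular points.} A Hessian is symmetric. By (B1) and (B2), the restriction of $D^2U_i$ to $S_i$ is therefore $c\,\nu\otimes\nu\,\mathcal H^n$, where $\nu=(\nu_v,\nu_z)$ is the normal of $S_i$ and $c\ne0$ almost everywhere. The equation $\Box U_i=0$ gives $q(\nu_z)=0$ at $\mathcal H^n$-almost every point of $S_i$. By (B1)--(B3), the restriction of $D^2g$ to $S_i$ is $\tilde c\,\nu\otimes\nu\,\mathcal H^n$ with the same $\nu$ and some function $\tilde c$. So $\Box g$ vanishes on $S_i$. We conclude that $\Box g=0$ on $\R^{1+n}$.

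\step4 \emph{The support contains no line.} Fix $v$. Since $g$ is continuous and $\Box$ acts only on $z$, the function $g(v,\cdot)$ solves $q(\partial)g(v,\cdot)=0$ on $\R^n$. It vanishes outside
\[
C_v=\{z:\PP(Y+z\cdot\xi<v)\le\alpha\},
\]
which is closed by Fatou's lemma. Suppose that $C_v$ contains a line $z+\R w$ with $w\ne0$. Applying Fatou's lemma along both ends of the line gives $\PP(w\cdot\xi<0)\le\alpha$ and $\PP(w\cdot\xi>0)\le\alpha$. This contradicts Definition \ref{def:quad}. By Lemma \ref{lem:line}, $g(v,\cdot)=0$. Hence $U_1=U_2$ on $Z^-\cup Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
By \eqref{eq:RU} and \eqref{eq:wave}, Lemma \ref{lem:cauchy} applies with $U_2=U_\QQ$ and with $v^*(z)$ the common VaR. Taking right derivatives in $v$ at $z=0$ gives $\PP(Y\le v)=\QQ(Y\le v)$ for $v<v^*(0)$. Both distribution functions are at least $\alpha$ at $v^*(0)$, so the quantile functions agree on $(0,\alpha]$. Integrating them gives the claim for ES.
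\end{proof}

\subsection{Proof of Theorem \ref{thm:scen}}\label{app:scen}

The next two lemmas adapt the arguments of \cite{Str} and \cite{BL}.

\begin{lemma}\label{lem:radon}
Let $\mu,\mu'$ be probabilities on $\R^N$ such that $\nu=\mu-\mu'$ has compact support. Suppose that $\nu(H)=0$ for every closed half-space $H$ with $\mu(H)<\alpha$. Then $\nu$ vanishes on the union of the interiors of these half-spaces.
\end{lemma}

\begin{proof}
Let $\mu(a\cdot x\le c)<\alpha$. By Fatou's lemma the same inequality holds for all $a'$ near $a$, so $\nu(a'\cdot x\le c')=0$ for all $c'\le c$. Thus $\int f(a'\cdot x)\,\nu(\mathrm dx)=0$ for every smooth $f$ that vanishes on $[c,\infty)$. Differentiating in $a'$ gives $\int x^kf^{(|k|)}(a\cdot x)\,\nu(\mathrm dx)=0$ for every multi-index $k$. Each $\psi\in C_c^\infty((-\infty,c))$ is the derivative of order $|k|$ of such an $f$. The compactly supported measure $\psi(a\cdot x)\nu(\mathrm dx)$ therefore has all moments zero, and so vanishes. Hence $\nu$ vanishes on $\{a\cdot x<c\}$. Countably many such sets cover the union.
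\end{proof}

\begin{lemma}\label{lem:support}
Under Assumption \ref{ass:V}, let $\QQ$ be any law on $\Omega$ such that $\QQ(Y\le v)=\PP(Y\le v)$ for all $Y\in V$ and $v<\VaR_\alpha(Y,\PP)$. Then $\QQ=\PP$ on $\mathcal B$.
\end{lemma}

\begin{proof}
The condition $v<\VaR_\alpha(Y,\PP)$ is equivalent to $\PP(Y\le v)<\alpha$. Since prices are nonnegative, $x=\p/(1+\mathbf 1\cdot\p)$ maps $\Omega$ homeomorphically onto a bounded set. The event $\{a\cdot x\le c\}$ equals $\{(a-c\mathbf 1)\cdot\p\le c\}$, a sublevel set of an element of $V_0$. So Lemma \ref{lem:radon} applies to the two laws of $x$. For $c<1$ close to $1$, the half-space $\{\mathbf 1\cdot x\ge c\}$ has $\PP$-probability less than $\alpha$. Hence $\PP=\QQ$ on $\{\mathbf 1\cdot\p>c/(1-c)\}$, and $\PP-\QQ$ has compact support.

Let $\Phi:\Omega\to\R^N$ list a basis of $V$ that begins with the coordinates of $\p-\bar\p$. Since $\Phi$ is bounded on bounded sets, the two laws of $\Phi$ differ by a compactly supported measure. By Lemma \ref{lem:radon} they agree on the open set
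\[
O=\bigcup_{a}\{x:a\cdot x<\VaR_\alpha(a\cdot\Phi,\PP)\}.
\]
Now $\mathcal B=\Phi^{-1}(O)$, and every Borel subset of $\Omega$ is the preimage under $\Phi$ of a Borel set. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scen}]
Theorem \ref{thm:tail} gives (i)$\Rightarrow$(ii), because $Y+z\cdot\xi\in V+\R$. The converse is immediate. Lemma \ref{lem:support} gives (ii)$\Rightarrow$(iii).

Suppose that $\PP$ has a density and that (iii) holds. Fix $Y\in V$ and let $v=\VaR_\alpha(Y,\PP)$. The two distribution functions of $Y$ agree below $v$, since $\{Y<v\}\subset\mathcal B$. To obtain (ii) it remains to show that $\QQ(Y\le v)\ge\alpha$.

Take a nonzero $X\in V_0$. For $s\ne t$, a level set of $Y+sX$ meets a level set of $Y+tX$ inside a hyperplane, which is $\PP$-null. So $Y+tX$ has an atom under $\PP$ for at most countably many $t$. Choose $t_j\to0$ such that $Y_j=Y+t_jX$ has no atoms. Let $\beta<\alpha$ and $v_j=\VaR_\beta(Y_j,\PP)$. Then $\PP(Y_j\le v_j)=\beta<\alpha$, so this event lies in $\mathcal B$ and $\QQ(Y_j\le v_j)=\beta$. For $v'>v$, Fatou's lemma gives $\liminf_j\PP(Y_j<v')\ge\alpha$, so $v_j\le v'$ for large $j$. Therefore
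\[
\QQ(Y\le v')\ge\limsup_j\QQ(Y_j\le v')\ge\beta .
\]
Let $v'\downarrow v$ and $\beta\uparrow\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}\label{app:cons}

It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

\step1 \emph{Compactness.} The concave functions $e_k=\ES_\alpha(\cdot,\QQ_k)$ converge on a dense set to $e=\ES_\alpha(\cdot,\PP)$. They therefore converge locally uniformly on $V$ \cite[Theorem 10.8]{Roc}. Let $c=\max\{|e_k(Y)|,|e_k(-Y)|\}$, and let $r$ be the quantile function of $Y$ under $\QQ_k$. Then $|r|\le c$ on $[\alpha,1-\alpha]$. On $(0,\alpha)$ we have $r\le c$, so $|r|\le2c-r$ and $\int_0^\alpha|r|\le3\alpha c$. The upper tail is treated in the same way. Hence $\E_{\QQ_k}|Y|\le3c$.

The convex functions $U_k(v,Y)=\E_{\QQ_k}(v-Y)^+$ are thus locally uniformly bounded on $\R\times V$. Since $V_0\subset V$, the laws $\QQ_k$ are also tight. Passing to a subsequence, we may assume that $U_k$ converges locally uniformly to a convex function $U$, and that $\QQ_k$ converges weakly to a law $\QQ$ on $\Omega$.

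\step2 \emph{Identification of the limit.} By \eqref{eq:RU}, $U(v,Y)\ge\alpha(v-e(Y))$, with equality at $v=\VaR_\alpha(Y,\PP)$ for $Y$ in the dense set. These quantiles are locally bounded in $Y$. By continuity, every $Y\in V$ therefore has a point $v^*$ with
\[
U(v^*,Y)=\E_\PP(v^*-Y)^+=\alpha(v^*-e(Y)).
\]
In particular $v^*\ge\VaR_\alpha(Y,\PP)$. Write $\xi=b+\zeta$ with $b\in\R^n$ and $\zeta\in V^n$. The function $(v,z)\mapsto U(v-z\cdot b,\,Y+z\cdot\zeta)$ is a locally uniform limit of solutions of \eqref{eq:wave}, so it is a solution. Lemma \ref{lem:cauchy} gives
\begin{equation}\label{eq:limit}
U(v,Y)=\E_\PP(v-Y)^+\qquad\text{for }v\le v^*.
\end{equation}

\step3 \emph{Conclusion.} By \eqref{eq:RU} at level $\beta$, we have $\beta\,\ES_\beta(Y,\QQ_k)=\max_v\{\beta v-U_k(v,Y)\}$. The maximizers are bounded by Step 1, so these maxima converge to $\max_v\{\beta v-U(v,Y)\}$. For $v\ge v^*$ and $\beta\le\alpha$,
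\[
\beta v-U(v,Y)\le\beta v-\alpha(v-e(Y))\le\beta v^*-U(v^*,Y).
\]
The same holds with $\E_\PP(v-Y)^+$ in place of $U(v,Y)$. Both maxima may thus be taken over $v\le v^*$, and \eqref{eq:limit} shows that the limit is $\beta\,\ES_\beta(Y,\PP)$.

One-sided derivatives of convergent convex functions converge wherever the limit is differentiable. So \eqref{eq:limit} gives $\QQ_k(Y\le v)\to\PP(Y\le v)$ for all but countably many $v<v^*$. If $Y$ is continuous, then also $\QQ_k(Y\le v)\to\QQ(Y\le v)$ for all but countably many $v$. By right-continuity, $\QQ$ satisfies the hypothesis of Lemma \ref{lem:support}. Hence $\QQ=\PP$ on $\mathcal B$, and $\int f\dd\QQ_k\to\int f\dd\QQ=\int f\dd\PP$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

For $\mu\in\{\PP,\QQ\}$ and $z=(a,b)$, put $Y_z=Y+aF+bG$ and
\[
U_\mu(v,z)=\E_\mu(v-Y_z)^+,\qquad L_\mu(v,z)=\alpha\big(v-\ES_\alpha(Y_z,\mu)\big),\qquad\Gamma_\mu=U_\mu-L_\mu\ge0 .
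\]
The function $U_\mu$ is convex, and $\sigma$-Lipschitz in each of $a$ and $b$. So is $L_\mu=\alpha v+\min_w\{U_\mu(w,z)-\alpha w\}$. The gap $\Gamma_\mu$ is convex and $1$-Lipschitz in $v$, and vanishes at $\VaR_\alpha(Y_z,\mu)$. Write $r(z)=\VaR_\alpha(Y_z,\PP)$, and fix $v\in[v_0,r(0)]$.

\step1 \emph{Approximate contact points.} Suppose that two grid points $z,z'$ differ by $h$ in one coordinate, and that $r(z)\ge v>r(z')$. Then
\begin{equation}\label{eq:gap}
\Gamma_\PP(v,z)\le2\sigma h,\qquad\Gamma_\QQ(v,z)\le\varepsilon+2\sigma h .
\end{equation}
Indeed, the Lipschitz bounds give these inequalities with $v$ replaced by $r(z)$ or by $r(z')$, and convexity extends them to $v$.

Let $a_i=iR/m$. Since $F=0$ where $G\ne0$, condition \eqref{eq:R} gives $r(a,R)<v_0$ for every $a$. It also gives $r(R,0)<v_0$. Let $I\in\{0,\dots,m-1\}$ be the first index with $r(a_{I+1},0)<v$. Then \eqref{eq:gap} holds at $(a_I,0)$ with $h=R/m$. For each $i\in\{0,\dots,I\}$ we have $r(a_i,0)\ge v>r(a_i,R)$, so \eqref{eq:gap} holds at some grid point $(a_i,b_i)$ with $h=R/m^2$.

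\step2 \emph{Summation.} We suppress $v$ in this step. Since $FG=0$, the increment $\Delta_i^\mu=U_\mu(a_{i+1},b)-U_\mu(a_i,b)$ does not depend on $b$. It satisfies $|\Delta_i^\mu|\le\sigma R/m$ for every integer $i$. For $0\le i<I$, we use in turn $U_\QQ\ge L_\QQ$, the ES tolerance, the convexity of $L_\PP$, and $L_\PP\le U_\PP$:
\begin{align*}
\Delta_i^\QQ&\ge L_\QQ(a_{i+1},b_i)-L_\QQ(a_i,b_i)-\Gamma_\QQ(a_i,b_i)\\
&\ge L_\PP(a_{i+1},b_i)-L_\PP(a_i,b_i)-2\alpha\varepsilon-\Gamma_\QQ(a_i,b_i)\\
&\ge L_\PP(a_i,b_i)-L_\PP(a_{i-1},b_i)-2\alpha\varepsilon-\Gamma_\QQ(a_i,b_i)\\
&\ge\Delta_{i-1}^\PP-2\alpha\varepsilon-(\Gamma_\PP+\Gamma_\QQ)(a_i,b_i)\ \ge\ \Delta_{i-1}^\PP-\kappa,
\end{align*}
where $\kappa=2\varepsilon+4\sigma R/m^2$. The same holds with $\PP$ and $\QQ$ exchanged. Let $u=U_\PP-U_\QQ$. Summing over $i$ gives $|u(a_I,0)-u(0,0)|\le2\sigma R/m+(m-1)\kappa$. By \eqref{eq:gap} and the ES tolerance, $|u(a_I,0)|\le2\varepsilon+2\sigma R/m$. Hence
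\begin{equation}\label{eq:stoploss}
\big|\E_\PP(v-Y)^+-\E_\QQ(v-Y)^+\big|\le\delta:=2m\varepsilon+\frac{8\sigma R}{m}\qquad\text{for all }v\in[v_0,r(0)].
\end{equation}

\step3 \emph{Expected Shortfall.} We have $\ES_\gamma(Y,\mu)=\max_v\{v-\gamma^{-1}\E_\mu(v-Y)^+\}$, attained at $\VaR_\gamma(Y,\mu)$. For $\mu=\PP$ this point lies in $[v_0,r(0)]$, so \eqref{eq:stoploss} gives $\ES_\gamma(Y,\QQ)\ge\ES_\gamma(Y,\PP)-\delta/\gamma$.

For the other inequality, let $w=\VaR_\gamma(Y,\QQ)\le r(0)+\varepsilon$. If $w<v_0$, then $\ES_\gamma(Y,\QQ)\le w<\ES_\gamma(Y,\PP)$. Otherwise, replacing $w$ by $\min\{w,r(0)\}$ lowers the objective by at most $\varepsilon$. Then \eqref{eq:stoploss} gives $\ES_\gamma(Y,\QQ)\le\ES_\gamma(Y,\PP)+\delta/\gamma+\varepsilon$. \qed

\subsection{Proofs of Propositions \ref{prop:static} and \ref{prop:sharp}}\label{app:sharp}

\begin{proof}[Proof of Proposition \ref{prop:static}]
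Choose units so that $\PP$ is uniform on the unit ball around $\bar\p$, and the ball of radius $K+1$ around $\bar\p$ lies in $\Omega$. Consider laws of $\bar\p+r\theta$, where $\theta$ is uniform on the unit sphere and the radius $r$ is independent of $\theta$. By rotation invariance and scaling, it suffices to treat the PnL $r\theta_1$. Let $v_j\in(-1,0)$ be its $\alpha_j$-quantile under $\PP$, and set
\[
H(r)=\Big(1,\ \big(\Pr(r\theta_1\le v_j)\big)_{j\le m},\ \big(\E(v_j-r\theta_1)^+\big)_{j\le m}\Big).
\]
Any law of the radius with the same mean of $H$ as under $\PP$ matches at all the given levels. Indeed, the distribution function of $r\theta_1$ then equals $\alpha_j$ at $v_j$ and is strictly increasing there, and \eqref{eq:RU} gives ES. By Carath\'eodory's theorem, some finitely supported law on $[0,1]$ has this mean. It defines a law $\QQ'$ carried by finitely many spheres.

The function $H$ is real analytic for $r>r_*=\max_j|v_j|$. Let $J=[r_1,1]$ with $r_*<r_1<1$. A linear form that annihilates $\int_JHf\dd r$ for all bounded $f$ annihilates $H$ on $J$, and hence on $(r_*,\infty)$. So there is a bounded $f$ with $\int_JHf\dd r=\int_K^{K+1}H\dd r$. For small $\eta>0$,
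\[
d\,r^{d-1}\mathbf 1_{[0,1]}+\eta\big(\mathbf 1_{[K,K+1]}-f\mathbf 1_J\big)
\]
is a probability density for the radius with the required mean of $H$. It defines $\QQ$. As $\beta\to0$, the $\ES_\beta$ of $r\theta_1$ tends to $-(K+1)$ under $\QQ$ and to $-1$ under $\PP$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\PP(Y\le s)=e^s$ for $s\le0$, let $X$ be independent of $Y$, and take $\xi=(1,X)$. Matching then concerns the family $Y+zX$ with $z\in\R$. Throughout, $\eta>0$ is small.

First let $X$ be uniform on $\{-1,1\}$. Then $\xi$ is a quadratic system, with $q=\xi_1^2-\xi_2^2$, except that the combinations $1\pm X$ require $\alpha<1/4$. We take such an $\alpha$. The VaR of $Y+zX$ is $v(z)=\log(\alpha/\cosh z)$, and $s(z)=v(z)+z$ is an increasing diffeomorphism from $\R$ onto $(-\infty,\log2\alpha)$. The tail event of $Y+zX$ is
\[
E_z=\{X=-1,\ Y\le s(z)\}\cup\{X=1,\ Y\le s(-z)\}.
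\]
Its two parts have probabilities $\pi(z)=e^{s(z)}/2$ and $\alpha-\pi(z)$.

\emph{VaR alone.} Take a nonzero $k\in C_c^\infty((-\infty,0))$. Define $\QQ$ by changing these two probabilities to $\pi(z)+\eta k(z)$ and $\alpha-\pi(z)-\eta k(z)$, leaving the law on $\{Y\ge\log2\alpha\}$ unchanged. The densities remain positive and $\QQ(E_z)=\alpha$, so every VaR is unchanged. But the distribution function of $Y$ changes at points $s(z)<s(0)=\VaR_\alpha(Y,\PP)$.

\emph{ES alone.} Take $k\in C_c^\infty(\R)$ with $k(0)\ne0$ and $\int k\dd\pi=0$. For every $z$, add $\eta k(z)$ to $Y$ at the two points $(X,Y)=(-1,s(z))$ and $(1,s(-z))$. Let $\QQ$ be the resulting law. For each value of $X$ this map is increasing in $Y$. It therefore sends $E_z$ to the new tail event, and the VaR becomes $v(z)+\eta k(z)$. ES changes by
\[
\frac\eta\alpha\Big(\int_{-\infty}^zk\dd\pi+\int_z^\infty k\dd\pi\Big)=0,
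\]
whereas $\VaR_\alpha(Y)$ changes.

\emph{A cubic identity.} Now let $\alpha<1/3$ and let $X$ be uniform on $\{-1,0,1\}$. Then $\xi_2(\xi_2^2-\xi_1^2)=0$, and every nontrivial combination is nonzero with probability at least $2/3>2\alpha$. The VaR is $v(z)=\log\big(3\alpha/(1+2\cosh z)\big)$, and $s(z)=v(z)+z$ is an increasing diffeomorphism onto $(-\infty,\log3\alpha)$. Take a nonzero $k\in C_c^\infty((-\infty,\log\alpha))$ with $\int k(v(z))\dd z=0$. Define $\tilde k$ by $\tilde k(s(z))=k(v(z))$, extended by zero. For $y\le0$ set
\[
\QQ(Y\le y,\ X=0)=\tfrac13e^y-2\eta k(y),\qquad\QQ(Y\le y,\ X=\pm1)=\tfrac13e^y+\eta\tilde k(y),
\]
where the second formula applies to each sign separately. The densities remain positive. Since $v$ is even, $\QQ(Y+zX\le v(z))=\alpha$, so VaR is matched. The change in $\E(v(z)-Y-zX)^+$ is
\[
\eta\Big(\int_{-\infty}^{s(z)}\tilde k+\int_{-\infty}^{s(-z)}\tilde k-2\int_{-\infty}^{v(z)}k\Big).
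\]
Its derivative in $z$ is $\eta\,k(v)\big[(v'+1)+(v'-1)-2v'\big]=0$. Its limit as $z\to\infty$ is $\eta\int k(v)(1+v')\dd z=0$. So ES is matched as well. However, the distribution function of $Y$ changes by $2\eta(\tilde k-k)$. This does not vanish identically below $\log\alpha=\VaR_\alpha(Y,\PP)$, because the support of $\tilde k$ extends further to the left than that of $k$.
\end{proof}

\end{document}
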